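# Suboptimality of empirical risk minimization in smooth discrimination analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples of size $n$ are drawn from densities $f$ and $g$. The set $\{f\ge g\}$ is the region below a function from a given class with entropy of order $\delta^{-\rho}$. Mammen and Tsybakov (1999) showed that minimization of the empirical risk over the whole class has optimal rates if $\rho<1$, and conjectured that it does not if $\rho\ge1$. We prove the conjecture in the model where their sieve rates hold: the margin condition is satisfied, and $|f-g|$ is at most the corresponding power of the distance to the boundary. For $\rho>1$ the proof covers every class that is invariant under vertical shifts and whose entropies in the supremum norm and in $L_1$ are both of order $\delta^{-\rho}$. For $\rho=1$ it covers Hölder classes. In both cases we find the exact order of the maximal risk. For Hölder classes with $\rho>1$, the loss occurs at fixed densities and, for small margin exponents, even at positive polynomial densities along a subsequence of sample sizes.

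*AMS subject classifications.* Primary 62G05; secondary 62G20, 62H30.

*Key words and phrases.* Discrimination analysis, empirical risk, margin condition, non-Donsker classes, optimal rates, sieves.

## 1. Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from unknown Lebesgue densities $f$ and $g$ on $K=[0,1]^d$, $d\ge2$. A set $G\subset K$ defines the rule that assigns a new observation to $f$ when it falls in $G$. With equal prior probabilities, its risk and its empirical risk are

$$R(G)=\frac12\int_{K\setminus G}f+\frac12\int_Gg,\qquad R_n(G)=\frac1{2n}\sum_{i=1}^n\{\mathbf I(X_i\notin G)+\mathbf I(Y_i\in G)\}.$$

The best rule is $G^*=\{f\ge g\}$, and $R(G)-R(G^*)=\frac12d_{f,g}(G,G^*)$, where

$$d_{f,g}(G,G')=\int_{G\triangle G'}|f-g|.$$

A second natural loss is the Lebesgue measure $d_\triangle(G,G')=|G\triangle G'|$.

Mammen and Tsybakov (1999), henceforth MT, assumed that $G^*$ lies in a class with entropy $O(\delta^{-\rho})$ and that $|\{|f-g|\le\eta\}|=O(\eta^\alpha)$. For $\rho<1$ they proved that the minimizer of $R_n$ over the class has excess risk $O(n^{-(1+\alpha)/(2+\alpha+\rho\alpha)})$, which is optimal for smooth boundary fragments. This part of the theory was extended by Tsybakov (2004), Koltchinskii (2006) and Massart and Nédélec (2006). For $\rho\ge1$, MT obtained the same rate only with a sieve, under an upper bound on $|f-g|$ near the boundary. They conjectured, in the discussion before their Theorem 2, that minimization over the whole class cannot attain it. Hölder boundaries of smoothness $\gamma$ have $\rho=(d-1)/\gamma$, so the conjecture concerns every fixed smoothness once the dimension is large.

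We address two questions:

1. For which classes of boundaries is empirical risk minimization rate optimal?
2. What is its rate when it is not optimal?

In regression, the entropy exponent does not answer the first question. Birgé and Massart (1993) constructed a massive class on which least squares is suboptimal. Natural examples were found by Kur, Rakhlin and Guntuboyina (2020) and by Kur, Gao, Guntuboyina and Sen (2024). Other massive classes have least squares estimators that are optimal, at least up to logarithms [Han, Wang, Chatterjee and Samworth (2019), Kur, Dagan and Rakhlin (2019)]. For sets, the closest result points against the conjecture. Han (2021) proved that the empirical risk minimizer is optimal for $\rho>1$ when the excess risk is bounded below by a multiple of $d_\triangle$, which corresponds to $\alpha=\infty$.

We show that for finite $\alpha$ the exponent does decide. Take any class of boundary functions that is invariant under vertical shifts and has entropy of order $\delta^{-\rho}$, $\rho\ne1$, both in the supremum norm and in $L_1$. In the model where the sieve rate holds, the empirical risk minimizer is rate optimal if and only if $\rho<1$. For $\rho>1$ its maximal excess risk is of exact order $n^{-1/(1+\rho)}$, whatever the value of $\alpha$. No convexity or other geometric property of the class is needed. For Hölder classes we also settle the case $\rho=1$, where the order is $n^{-1/2}(\log n)^{3/4}$, and we give lower bounds at fixed densities when $\rho>1$.

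The reason is that the minimizer moves toward noise. A massive class lowers the empirical risk by fitting individual observations near its boundary, and this gain is larger where the two samples overlap more densely. The minimizer leaves the Bayes boundary to collect the gain, and it pays an excess risk of the same order.

Our proofs compare the best empirical fit near the truth with the best fit farther away. This idea goes back to Chatterjee (2014) and is used in the papers on suboptimality by Kur and coauthors. They choose a true function near which the particular class is small. We choose the densities instead, and this makes the argument independent of the class. For $\rho=1$ we use tools from the theory of optimal matchings [Ajtai, Komlós and Tusnády (1984), Shor (1986), Leighton and Shor (1989), Talagrand (2014)].

## 2. The results

Write points of $K$ as $(x,y)$ with $x\in U=[0,1]^{d-1}$. A function $b:U\to[0,1]$ defines the boundary fragment $G_b=\{(x,y)\in K:y\le b(x)\}$. Note that $d_\triangle(G_b,G_{b'})=\|b-b'\|_1$. We put $R_n(b)=R_n(G_b)$ and $D(b)=d_{f,g}(G_b,G^*)$.

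Let $\mathcal B$ be a class of continuous functions from $U$ to $[0,1]$, and let $\mathcal B_0=\{b\in\mathcal B:1/4\le b\le3/4\}$. We call $\mathcal B$ *regular with exponent* $\rho>0$ if the following hold for some $a,A>0$:

1. For $0<\delta\le1$, the class $\mathcal B$ is covered by $\exp(A\delta^{-\rho})$ balls of radius $\delta$ in the supremum norm.
2. For all small $\delta$, the class $\mathcal B_0$ contains at least $\exp(a\delta^{-\rho})$ functions at mutual $L_1$ distances at least $\delta$.
3. If $b\in\mathcal B$, $s\in\mathbb R$ and $0\le b+s\le1$, then $b+s\in\mathcal B$.

The main example is the Hölder class $\Sigma(\gamma,L)$. It consists of the functions $b:U\to[0,1]$ whose Taylor polynomial at any $x$, of the largest order below $\gamma$, differs from $b(x')$ by at most $L|x'-x|^\gamma$. It is regular with $\rho=(d-1)/\gamma$ [see Dudley (1999), Chapter 8].

Fix $0<\alpha<\infty$. Let $\mathcal F$ be the class of pairs of densities on $K$ such that $f,g\le c_1$, such that $G^*=G_{b^*}$ up to a null set for some $b^*\in\mathcal B$, and such that

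$$|\{|f-g|\le\eta\}|\le c_2\eta^\alpha\quad\text{for all }\eta>0.$$

Let $\mathcal F'$ be the subclass on which also

$$|f-g|(x,y)\le c_3|y-b^*(x)|^{1/\alpha}.$$

Throughout, $c_1,c_2,c_3$ are assumed to be large enough, depending on $\alpha$. We denote by $\hat b_n$ any measurable minimizer of $R_n$ over $\mathcal B$, and we set

$$p=1+\frac1\alpha,\qquad \delta_n=n^{-\alpha/(2+\alpha+\rho\alpha)},\qquad w_n=n^{-1/(1+\rho)}.$$

We use three results of MT, namely their Lemma 2 and their Theorems 1 and 2. They hold under condition 1.

(a) On $\mathcal F$ we have $c\|b-b^*\|_1^p\le D(b)$ for every $b$, with a constant $c>0$.

(b) Uniformly on $\mathcal F$, the risk $\mathbf ED(\hat b_n)$ is $O(\delta_n^p)$ if $\rho<1$, $O(n^{-1/2}\log n)$ if $\rho=1$, and $O(w_n)$ if $\rho>1$.

(c) Take a $\delta_n$-net of $\mathcal B$ in the supremum norm with log-cardinality $O(\delta_n^{-\rho})$. The minimizer of $R_n$ over this net has $\mathbf ED=O(\delta_n^p)$ uniformly on $\mathcal F'$, for every $\rho>0$.

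**THEOREM 1.** *Let $\mathcal B$ be regular with exponent $\rho$.*

(i) *The minimax risks over $\mathcal F'$ are of order $\delta_n$ for $d_\triangle$ and $\delta_n^p$ for $d_{f,g}$. If $\rho<1$, then $\hat b_n$ attains these rates.*

(ii) *If $\rho>1$, then for $\mathcal H=\mathcal F'$ and for $\mathcal H=\mathcal F$,*

$$\sup_{(f,g)\in\mathcal H}\mathbf E\|\hat b_n-b^*\|_1\asymp w_n^{1/p},\qquad \sup_{(f,g)\in\mathcal H}\mathbf ED(\hat b_n)\asymp w_n.\tag{1}$$

The ratio $w_n/\delta_n^p$ equals $n^{(\rho-1)/[(1+\rho)(2+\alpha+\rho\alpha)]}$, so the loss is polynomial for every $\rho>1$. For Lipschitz boundaries, $\alpha=1$ and $d\ge3$, the maximal excess risk of $\hat b_n$ is of order $n^{-1/d}$, whereas the optimal order on $\mathcal F'$ is $n^{-2/(d+2)}$.

The lower bound in (1) is a case of a more general statement. It applies to every estimator that fits the data as well as a fine net does.

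**THEOREM 2.** *Let $\mathcal B$ be regular with exponent $\rho>1$. Let $\mathcal M$ be a class of measurable functions from $U$ to $[0,1]$ whose $L_1$ entropy with bracketing is $O(\delta^{-\rho})$. Let $\mathcal N_n\subset\mathcal M$ be nonrandom. Suppose that for every $b\in\mathcal B_0$ there is $b'\in\mathcal N_n$ with*

$$\|b'-b\|_1\le C_0w_n,\qquad\|b'-b\|_\infty\le\varepsilon_n,\tag{2}$$

*where $C_0$ is a constant and $\varepsilon_n\to0$.*

*Then there is $c>0$ such that, for all large $n$, some pair $(f,g)\in\mathcal F'$ with $f,g\ge c$ has the following property. Every estimator $\tilde b$ with values in $\mathcal M$ and with $R_n(\tilde b)\le\min_{\mathcal N_n}R_n+cw_n$ satisfies*

$$\mathbf E\|\tilde b-b^*\|_1\ge cw_n^{1/p},\qquad\mathbf ED(\tilde b)\ge cw_n.$$

Thus no rule for breaking ties helps, and neither does minimization up to an error $o(w_n)$. For Hölder classes, no data-driven choice of $L$ between two positive constants helps: take $\mathcal N_n=\mathcal B$ to be the smallest class and $\mathcal M$ the largest.

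The distinction between $\mathcal F$ and $\mathcal F'$ matters. The larger class contains pairs with $|f-g|$ bounded below, and for $\rho>1$ these are the hardest pairs for the excess risk [cf. Scott and Nowak (2006), Han (2021)]. For this one criterion $\hat b_n$ is therefore optimal. Theorem 2 implies that no sieve can be optimal on both classes.

**COROLLARY 1.** *Let $\mathcal B$ be regular with exponent $\rho>1$. The minimax risk for $d_{f,g}$ over $\mathcal F$ is of order $w_n$. If the minimizer of $R_n$ over a nonrandom sieve $\mathcal N_n\subset\mathcal B$ attains this order, then its maximal risks over $\mathcal F'$ are at least $cw_n^{1/p}$ for $d_\triangle$ and $cw_n$ for $d_{f,g}$, with some $c>0$.*

We turn to the critical exponent.

**THEOREM 3.** *Let $\mathcal B=\Sigma(d-1,L)$, so that $\rho=1$. Then (1) holds for $\mathcal H=\mathcal F'$ and $\mathcal H=\mathcal F$, with $w_n$ replaced by $n^{-1/2}(\log n)^{3/4}$.*

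Since $\delta_n^p=n^{-1/2}$ for $\rho=1$, we obtain the conjecture for all Hölder classes.

**COROLLARY 2.** *Let $\mathcal B=\Sigma(\gamma,L)$. For either loss and every $0<\alpha<\infty$, the estimator $\hat b_n$ is rate optimal on $\mathcal F'$ if and only if $\gamma>d-1$.*

For $\alpha=1$, MT work with the subclass of $\mathcal F'$ on which $f-g$ is Lipschitz in $y$. The pairs that give our lower bounds for $\hat b_n$ in Theorems 1–3 belong to that subclass when its constants are large enough.

The unfavorable densities in these theorems depend on $n$. The last theorem shows that this is not the cause of the phenomenon. We write $z=y-b^*(x)$.

**THEOREM 4.** *Let $\mathcal B=\Sigma(\gamma,L)$ with $\gamma<d-1$.*

(i) *There is a pair $(f,g)\in\mathcal F'$, bounded away from zero and not depending on $n$, for which $\mathbf ED(\hat b_n)\asymp w_n$.*

*For* (ii) *and* (iii), *let $f$ and $g$ be fixed densities with $|f-g|\asymp|z|^{1/\alpha}$ on $K$ and with Bayes set $G_{b^*}$, where $0<b^*<1$ and $b^*\in\Sigma(\gamma,L')$ for some $L'<L$.*

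(ii) *If $\min(f,g)\asymp|z|^\beta$ on $K$ and $0<\alpha\beta<(\rho-1)/\rho$, then*

$$\mathbf E\|\hat b_n-b^*\|_1\asymp t_n,\qquad\mathbf ED(\hat b_n)\asymp t_n^p,\qquad t_n=n^{-\alpha/[(1+\alpha)(1+\rho)-\alpha\beta\rho]}.$$

(iii) *Suppose that $f$ and $g$ are positive and continuously differentiable, that $\partial_y(f+g)>0$ on the graph of $b^*$, and that $\alpha<(\rho-1)/(\rho+1)$. Then*

$$\limsup_{n\to\infty}w_n^{-(1+\alpha)}\,\mathbf ED(\hat b_n)>0.$$

The conditions on $\alpha$ in (ii) and (iii) say exactly that $t_n^p$ and $w_n^{1+\alpha}$ are polynomially larger than the worst-case bound $\delta_n^p$ for the sieve. For an example of (iii), take $b^*\equiv1/2$, an odd integer $r>(\rho+1)/(\rho-1)$, and

$$f=1+z-z^r,\qquad g=1+z+z^r.$$

Here the Bayes boundary is a hyperplane and both densities are positive polynomials.

**REMARK 1.** Theorem 2 needs regularity only for a subclass. It applies, for instance, with $\mathcal N_n=\mathcal M$ equal to all monotone boundaries when $d\ge3$, or to all concave boundaries when $d\ge4$. Their Lipschitz subclasses are regular with the same exponents $d-1$ and $(d-1)/2$ [see Dudley (1999), Chapter 8, for the entropy bounds].

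**REMARK 2.** All our lower bounds for $\hat b_n$ use variation of $f+g$, which the model of MT allows. We make no claim about the submodel with constant $f+g$. Nor do we treat unequal sample sizes, sets that are not boundary fragments, or general regular classes with $\rho=1$.

## 3. Proofs

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, nor on the small parameters $\varepsilon$ and $\eta$ unless this is indicated. We write $w=w_n$ and $\theta=\rho/(1+\rho)$, so that $nw=n^\theta=w^{-\rho}$. Suprema are assumed to be measurable. By (a) and Jensen's inequality, it suffices to prove upper bounds for $d_{f,g}$ and lower bounds for $d_\triangle$.

We pass to Poisson samples. Extend both samples to infinite sequences and keep the first $N_+$ and $N_-$ terms, where $N_+$ and $N_-$ are independent Poisson variables with mean $n$. This gives Poisson processes $\Pi_+$ and $\Pi_-$ with intensities $nf$ and $ng$.

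Put $q=\min(f,g)$. By thinning, each process splits into *noise points*, with intensity $nq$, and *signal points*. Let $\nu$ be the difference of the two noise processes. Given the positions of its points, their signs are independent and symmetric. Let $\zeta$ be the sum of the two signal processes. It has intensity $n|f-g|$ and is independent of $\nu$, and $G^*$ classifies all its points correctly. Finally, let $Z$ be $\Pi_+-\Pi_-$ minus its mean. Then

$$
\begin{aligned}
J(b)&:=(\Pi_+-\Pi_-)(G_b)-(\Pi_+-\Pi_-)(G^*)\\
&=\nu(G_b)-\nu(G^*)-\zeta(G_b\triangle G^*)\\
&=Z(G_b)-Z(G^*)-nD(b).
\end{aligned}\tag{3}
$$

For all $b$ and $b'$,

$$|J(b)-J(b')-2n\{R_n(b')-R_n(b)\}|\le\Delta:=|N_+-n|+|N_--n|.\tag{4}$$

All $L_r$ norms of $\Delta$ are $O(\sqrt n)$. In particular,

$$J(\hat b_n)\ge\sup_{\mathcal B}J-\Delta,\qquad nD(\hat b_n)\le2\sup_{b\in\mathcal B}|Z(G_b)|+\Delta.\tag{5}$$

The next bound is known [cf. Han (2021), Theorem 2.3]. We include the short proof for Poisson processes.

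**LEMMA 1.** *Let $\mathcal A$ be a class of subsets of $K$ whose $d_\triangle$ entropy with bracketing is at most $A\delta^{-\rho}$ for $\delta\le1$, where $\rho>1$. Let $W$ be a centered Poisson process with intensity at most $\lambda$, where $\lambda\ge1$. Then, for every $r\ge1$,*

$$\Big\|\sup_{G\in\mathcal A}|W(G)|\Big\|_r\le C(r,A,\rho)\,\lambda^\theta.$$

**PROOF.** Chain along the lower brackets of sizes $\delta=2^{-j}$, down to $\delta_0\asymp\lambda^{-1/(1+\rho)}$. At level $\delta$ there are at most $\exp(2A\delta^{-\rho})$ links, each with variance at most $3\lambda\delta$. By Bernstein's inequality, their maximum has $L_r$ norm at most $C(\sqrt{\lambda\delta^{1-\rho}}+\delta^{-\rho})$. The remainder is at most $2\lambda\delta_0$ plus the largest value of $|W|$ on the gap of a bracket of size $\delta_0$, and this maximum obeys the same bound. The sum is dominated by the last level, which is $O(\lambda^\theta)$. □

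We shall repeatedly use the following densities. Let $1/8\le b^*\le7/8$, $0\le q\le2$ and $\int q\le1/2$. The *pair generated by* $(b^*,q)$ is

$$f=q+a_-(-z)_+^{1/\alpha},\qquad g=q+a_+z_+^{1/\alpha},$$

where $a_\pm$ are normalizing constants. They are bounded above and below in terms of $\alpha$. If $b^*\in\mathcal B$, this pair belongs to $\mathcal F'$, its minimum is $q$, and $D(b)\asymp\int|b-b^*|^p$.

**PROOF OF THEOREM 1.** The upper bounds follow from (b) and (c). The lower bound in (ii) is Theorem 2 with $\mathcal M=\mathcal N_n=\mathcal B$. It remains to prove the minimax lower bound in (i).

Choose $\Lambda\ge1$ with $A\Lambda^{-\rho}\le a/2$. Cover the packing in condition 2 by balls of radius $\Lambda\delta$ in the supremum norm, and take the fullest ball. For every small $\delta$ this gives $b_1,\dots,b_M\in\mathcal B_0$ with

$$M=\lceil\exp(a\delta^{-\rho}/2)\rceil,\qquad\|b_i-b_j\|_1\ge\delta\quad(i\ne j),\qquad\|b_i-b_1\|_\infty\le h:=2\Lambda\delta.\tag{6}$$

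Let $\psi_i=|y-b_i(x)|^{1/\alpha}$ on the strip $|y-b_1(x)|\le2h$, and let $\psi_i=|y-b_1(x)|^{1/\alpha}$ elsewhere. Define

$$f_i=\tfrac12+a_i\psi_i\,\mathbf I(y\le b_i(x)),\qquad g_i=\tfrac12+a_i'\psi_i\,\mathbf I(y>b_i(x)),$$

with normalizing constants $a_i$ and $a_i'$. Since $\psi_i\asymp|y-b_i(x)|^{1/\alpha}$, these pairs belong to $\mathcal F'$.

The normalizing constants vary with $i$ by $O(h^p)$. Hence the Kullback divergence between the laws of the data under pairs $i$ and $1$ is at most $Cnh^{1+2/\alpha}$. This is at most $(\log M)/10$ if $\delta$ is a small multiple of $\delta_n$. Fano's lemma [Tsybakov (2009), Theorem 2.5] gives the lower bound $c\delta_n$ for $d_\triangle$. □

**PROOF OF THEOREM 2.** Apply (6) with $\delta=\kappa w$, where $\kappa$ is a constant with $\kappa\ge4C_0$ and $\kappa^{1+\rho}>a$. For a small $\varepsilon>0$, define

$$S=\{(x,y):|y-b_1(x)|\le h\},\qquad t=(\varepsilon w)^{1/p},\qquad b^*=b_1-t,\qquad q=\varepsilon+\mathbf I_S.$$

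Since $p>1$, we have $h=o(t)$. Thus $S$ is a thin layer that lies above the graph of $b^*$ at distance about $t$. By condition 3, $b^*\in\mathcal B$. Take the pair generated by $(b^*,q)$. Its noise is a sum $\nu=\nu_0+\nu_S$ of independent parts, which correspond to the two terms of $q$. Note that $\nu_S(G^*)=0$.

*Step 1: the net can fit a fixed fraction of the noise in $S$.* Let $b_i'\in\mathcal N_n$ approximate $b_i$ as in (2). Since $G_{b_i}\triangle G_{b_j}\subset S$ and $C_0w\le\delta/4$,

$$|(G_{b_i'}\triangle G_{b_j'})\cap S|\ge\delta/2\qquad(i\ne j).$$

The probability that one of these sets contains no point of $\nu_S$ is at most $M^2e^{-n\delta}$. This tends to zero because $n\delta=\kappa^{1+\rho}\delta^{-\rho}$. Also, with probability tending to one, $\nu_S$ has at most $\bar N=8nh$ points.

Suppose that both events hold. Then the sets $G_{b_i'}$ cut out $M$ different subsets of these points. Let $v$ be the size of a largest shattered subset. Sauer's (1972) lemma gives $M\le(e\bar N/v)^v$. Since $\log M\ge c\bar N$, it follows that $v\ge c\bar N$.

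Choose such a subset using the positions only. Then choose $b'$ among the $b_i'$, using only the signs on this subset, so that $G_{b'}$ contains exactly its positive points. The remaining signs contribute mean zero. If one of the two events fails, put $b'=b_1'$. We obtain

$$\mathbf E\nu_S(G_{b'})\ge4c_0nw,$$

where $c_0>0$ does not depend on $\varepsilon$.

The function $b'$ is independent of $\nu_0$ and $\zeta$. By (2),

$$D(b')\le C(t^p+h^p+\varepsilon_n^{p-1}C_0w)\le C\varepsilon w+o(w).$$

Therefore (3) gives $\mathbf EJ(b')\ge3c_0nw$ for small $\varepsilon$ and large $n$.

*Step 2: the estimator must do the same.* By (4), $J(\tilde b)\ge J(b')-2cnw-\Delta$, where $c$ is the constant in the statement of the theorem. On the other hand, (3) and Lemma 1 give

$$\mathbf EJ(\tilde b)\le\mathbf E\nu_S(G_{\tilde b})+\mathbf E\sup_{b\in\mathcal M}|\nu_0(G_b)|\le\mathbf E\nu_S(G_{\tilde b})+C\varepsilon^\theta nw.$$

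We have $\sqrt n=o(nw)$. Hence, if $c$ and $\varepsilon$ are small and $n$ is large,

$$\mathbf E\nu_S(G_{\tilde b})\ge c_0nw.\tag{7}$$

*Step 3: this forces the estimator away from $b^*$.* Let $\Pi_S$ count the positive points of $\nu_S$. Cover $\mathcal M$ by brackets of $L_1$ size $\varepsilon t$, and let $u$ range over their upper functions. A Poisson variable $\xi$ satisfies $\mathbf E\exp(\xi-2\mathbf E\xi)\le1$. Consequently,

$$\mathbf E\max_u\{\Pi_S(G_u)-2n|G_u\cap S|\}\le C(\varepsilon t)^{-\rho}=o(nw).\tag{8}$$

The last equality holds because $t/w\to\infty$ and $nw=w^{-\rho}$.

The set $G_u$ meets $S$ only above points $x$ with $u(x)-b^*(x)\ge t/2$. If $u$ is the upper function of the bracket that contains $\tilde b$, Markov's inequality yields

$$|G_u\cap S|\le2h\cdot\frac2t\,(\|\tilde b-b^*\|_1+\varepsilon t).$$

Since $\nu_S(G_{\tilde b})\le\Pi_S(G_u)$, we get from (7) and (8) that

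$$c_0nw\le8nh\,\{t^{-1}\mathbf E\|\tilde b-b^*\|_1+\varepsilon\}+o(nw).$$

Here $h=2\Lambda\kappa w$. Fixing $\varepsilon$ small enough, we conclude that $\mathbf E\|\tilde b-b^*\|_1$ is at least a constant multiple of $t$. Finally, $f,g\ge\varepsilon$. □

**PROOF OF COROLLARY 1.** For $b\in\mathcal B_0$ and $G=G_b$, put

$$f=\frac{1+\mathbf I_G}{1+|G|},\qquad g=\frac{2-\mathbf I_G}{2-|G|}.$$

This pair has Bayes set $G$ and satisfies $|f-g|\ge1/3$, so it belongs to $\mathcal F$. For the functions in (6), the Kullback divergences between the laws of the data are $O(n\delta)$. Fano's lemma, with $\delta$ a small multiple of $w$, gives the minimax lower bound $cw$. The upper bound is (b).

Suppose that a sieve estimate has risk $O(w)$ at all these pairs. Then every $b\in\mathcal B_0$ is within $L_1$ distance $O(w)$ of $\mathcal N_n$. By condition 1, the closure of $\mathcal B$ in $C(U)$ is compact. Hence, uniformly on $\mathcal B$, a small $L_1$ distance implies a small supremum distance. So (2) holds, and Theorem 2 applies with $\mathcal M=\mathcal B$. □

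For the remaining proofs we need two elementary facts about Hölder classes. Fix a smooth function $\varphi$ with compact support in the interior of $U$, such that $0\le\varphi\le1$ and $\varphi=1$ on the concentric cube of side $1/2$. For a cube $V\subset U$, let $\varphi_V$ be its copy on $V$.

**LEMMA 2.** *Let $b\in\Sigma(\gamma,L')$ with $L'<L$, and let $\lambda\ge1$. Suppose that the strip between $b$ and $b+\lambda^{-1/(1+\rho)}$ lies in $K$, and that $\nu$ has intensity at least $\lambda$ for each sign there. Then there is a random $b'\in\Sigma(\gamma,L)$, depending only on $\nu$ and with graph in the strip, such that $\mathbf E\nu(G_{b'})\ge c\lambda^\theta$.*

**PROOF.** Divide $U$ into cubes $V$ of side $\ell\asymp\lambda^{-1/(\gamma+d-1)}$. Add the bump $a_0\ell^\gamma\varphi_V$ to $b$ whenever the region between $b$ and $b+a_0\ell^\gamma\varphi_V$ has positive $\nu$-measure. For a small constant $a_0$, the result is in $\Sigma(\gamma,L)$ and in the strip. Each region has an expected number of points bounded away from zero, so the positive part of its $\nu$-measure has mean at least $c$. There are $\ell^{-(d-1)}\asymp\lambda^\theta$ cubes. □

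**LEMMA 3.** *There is $c>0$ with the following property. Let $b,b^*\in\Sigma(\gamma,L)$, let $V\subset U$ be a cube of side $\ell$, and put $s=\sup_V|b-b^*|$. If $\ell^\gamma\le cs$, then $\int_V|b-b^*|\ge cs|V|$.*

**PROOF.** On $V$, the function $b-b^*$ is within $C\ell^\gamma$ of a polynomial of degree less than $\gamma$. All norms on this space of polynomials are equivalent. □

**PROOF OF THEOREM 3.** Put $k=d-1$. In this proof, $w=n^{-1/2}(\log n)^{3/4}$.

We use the following case of the ellipsoid theorem [Talagrand (2014), Section 4.1]. For the ellipsoid $\{u\in\ell_2:\sum_ii^2u_i^2\le1\}$ there are sets $T_j$ with at most $2^{2^j}$ elements such that, for every $u$ in the ellipsoid,

$$\sum_j4^j\operatorname{dist}(u,T_j)^2\le C.\tag{9}$$

Extension to a larger torus and Fourier expansion show that (9) also holds for a ball of $W^{k,\infty}([0,1]^k)$, with the $L_2$ distance. The next lemma follows Talagrand's proof of the Leighton–Shor theorem.

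**LEMMA 4.** *Let $V\subset U$ be a cube of side $\ell$, and suppose that $N:=n\ell^{2k}\ge n^c$ for some $c>0$. Let $W$ be a centered Poisson process on $V\times[0,1]$ with intensity at most $Cn$ and total mass at most $CN$. Then*

$$\Big\|\sup_{b\in\Sigma(k,L)}|W(G_b)|\Big\|_2\le C'\sqrt N(\log n)^{3/4}=C'|V|\,nw.$$

**PROOF.** Map $V$ onto $U$ and divide heights by $\ell^k$. In the new coordinates the intensity is at most $CN$. The increment of $W$ between the subgraphs of two functions $u$ and $u'$ has variance at most $CN\min(1,\|u-u'\|_2)$.

Each rescaled $b$ has the form $P+u$. Here $P$ is one of at most $n^C$ polynomials with integer coefficients, and $u$ lies in a fixed ball of $W^{k,\infty}(U)$. Let $\pi_ju$ be a point of $T_j$ nearest to $u$. Let $\pi u$ be a nearest point in an $N^{-1/2}$-net of the ball for the supremum norm. This net has log-cardinality $O(\sqrt N)$.

Choose $2^{j_0}\asymp\log n$ and $2^{j_1}\asymp\sqrt N$, and use the chain

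$$0,\quad P+\pi_{j_0}u,\quad\dots,\quad P+\pi_{j_1}u,\quad P+\pi u.$$

There are $\exp(O(2^j))$ links at level $j$. By Bernstein's inequality, there is a random variable $\xi$ with bounded second moment such that, simultaneously for all $b$, the link at level $j$ is at most $\xi(\sqrt{N2^jd_j}+2^j)$. Here $d_{j_0}=1$, and $d_j=\|\pi_ju-\pi_{j-1}u\|_2$ for $j>j_0$. Hölder's inequality and (9) give

$$\sum_{j_0<j\le j_1}(2^jd_j)^{1/2}\le j_1^{3/4}\Big(\sum_{j>j_0}4^jd_j^2\Big)^{1/4}\le C(\log n)^{3/4}.$$

The first link contributes $O(\sqrt{N\log n})$. The last link and the terms $2^j$ contribute $O(\sqrt N)$. The remainder is bounded by the number of points plus the mass in the strip of half-width $N^{-1/2}$ around $P+\pi u$. The maximum of this quantity has $L_2$ norm $O(\sqrt N)$. □

Lemma 4 with $V=U$, together with (5), proves the upper bound in Theorem 3.

For the lower bound, let $t=(\varepsilon w)^{1/p}$. Take the pair generated by $b^*\equiv1/2$ and $q=\mathbf I(t\le z\le3t)$. We construct a function $b'$ that fits the noise, by a multiscale procedure of the kind used by Ajtai, Komlós and Tusnády (1984) and Shor (1986).

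Let $I$ be the set of integers $j$ with $n^{-1/2}\log n\le4^{-jk}\le t$. Since $p>1$, its cardinality $m$ is of order $\log n$. Put $a_1=a_0m^{-1/2}$ and $h_j=a_14^{-jk}$, where $a_0$ is a small constant.

Start with $b\equiv1/2+2t$ and run through $j\in I$ in increasing order. At step $j$, divide $U$ into cubes $V$ of side $4^{-j}$. Call $V$ *active* if the current function satisfies $|\nabla^kb|\le L/2$ at the center of $V$. For an active cube, define its *core*

$$C_V=\{(x,y):x\in V^\circ,\ |y-b(x)|\le h_j/2\},$$

where $V^\circ$ is the concentric cube of half the side. Add $h_j\varphi_V$ to $b$ if $\nu(C_V)>0$, subtract it if $\nu(C_V)<0$, and toss a coin if $\nu(C_V)=0$. Let $b'$ be the final function.

For large $n$, all graphs and cores lie in $\{t\le z\le3t\}$. Since $\sum_{i>j}h_i\le h_j/3$, later cores do not meet $C_V$, and the final graph passes entirely above or entirely below $C_V$. Given the past, $\nu(C_V)$ is therefore a difference of two independent Poisson variables with the same mean $2^{-k}na_14^{-2jk}\ge1$. In particular, the signs of the bumps are conditionally symmetric.

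Before step $j$, the oscillation of $\nabla^kb$ over a cube of side $4^{-j}$ is at most $Ca_1$. A bump changes $\nabla^kb$ by at most $Ca_1$, and only in an active cube. By induction, $|\nabla^kb|\le L$ throughout, so $b'\in\Sigma(k,L)$. At each fixed $x$, the sequence $\nabla^kb(x)$ is a martingale with second moment at most $Ca_1^2m=Ca_0^2$. For small $a_0$, every cube is thus active with probability at least $1/2$.

Each core contributes $\nu(C_V)_+$ to $\nu(G_{b'})$. The region outside the cores has not been inspected, and it contributes mean zero. Hence

$$\mathbf E\nu(G_{b'})\ge c\sum_{j\in I}4^{jk}\sqrt{na_14^{-2jk}}=cm\sqrt{na_1}\ge cnw.$$

Also $D(b')\le C\varepsilon w$, and $b'$ is independent of $\zeta$. For small $\varepsilon$, (3) and (5) now give $\mathbf E\nu(G_{\hat b_n})\ge cnw$.

Divide $U$ into cubes $V$ of side $\ell$, where $\ell^k$ is comparable to a small multiple of $t$. Let $F$ be the fraction of cubes with $\sup_V(\hat b_n-b^*)\ge t$. Only these cubes contribute to $\nu(G_{\hat b_n})$. Apply Lemma 4 to the two noise processes above each cube. The Cauchy–Schwarz inequality gives

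$$cnw\le\mathbf E\nu(G_{\hat b_n})\le Cnw\,(\mathbf EF)^{1/2}.$$

So $\mathbf EF\ge c$, and Lemma 3 yields $\mathbf E\|\hat b_n-b^*\|_1\ge ct$. □

Corollary 2 follows from Theorems 1 and 3.

**PROOF OF THEOREM 4.** (i) The upper bound is (b). For the lower bound, let $b^*\equiv1/2$ and

$$S=\bigcup_{j\ge j_0}\{|z-2^{-j}|\le\varepsilon^{-1}2^{-jp}\},\qquad q=\varepsilon+\mathbf I_S.$$

Here $j_0=j_0(\varepsilon)$ is so large that $S\subset K$, that $|S|\le1/4$, and that each layer has half-width at most $2^{-j-2}$. Take the pair generated by $(b^*,q)$, and split $\nu=\nu_0+\nu_S$ as before.

Given $n$, choose $j$ with $\varepsilon w\le2^{-jp}<2^p\varepsilon w$. The $j$th layer has half-width at least $w$. Lemma 2, applied to $\nu_S$ with $b\equiv1/2+2^{-j}$ and $\lambda=n$, gives $b'$ with $\mathbf E\nu_S(G_{b'})\ge cnw$ and $D(b')\le C\varepsilon w$. Step 2 of the proof of Theorem 2 then shows that (7) holds for $\hat b_n$, for a small $\varepsilon$ which we now fix.

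The layers that begin below height $z>0$ have total thickness at most $C(\varepsilon)z^p$. Therefore $|G_u\cap S|\le C(\varepsilon)\int|u-b^*|^p$ for every function $u$. Repeat the argument for (8) with brackets of uniform width $\eta w^{1/p}$. This gives

$$c_0nw\le C(\varepsilon)\,n\{\mathbf ED(\hat b_n)+\eta^pw\}+o(nw).$$

A small $\eta$ proves (i).

(ii) Put $t=t_n$. The definition of $t_n$ and the condition on $\alpha\beta$ imply

$$(nt^\beta)^\theta=nt^p,\qquad\sqrt n=o(nt^p),\qquad nt^{1+\rho+\beta}\to\infty,\qquad(1+\beta)\theta<p.$$

Apply Lemma 2 to $b^*+\varepsilon t$ with $\lambda=cn(\varepsilon t)^\beta$. The strip has width $o(t)$, so $\mathbf EJ(b')\ge nt^p(c\varepsilon^{\beta\theta}-C\varepsilon^p)$. Fix a small $\varepsilon$. By (3) and (5), there is $c_0>0$ such that, for large $n$,

$$c_0nt^p+n\mathbf ED(\hat b_n)\le\mathbf E\{Z(G_{\hat b_n})-Z(G^*)\}.\tag{10}$$

Let $u=\eta t$. Divide $U$ into cubes $V$ of side $\ell$, where $\ell^\gamma$ is comparable to a small multiple of $u$. For $j\ge0$, let $T_{V,j}$ be the supremum of $|Z(G_b)-Z(G^*)|$, with $Z$ restricted to $V\times[0,1]$, over all $b\in\mathcal B$ with $\sup_V|b-b^*|\le2^ju$.

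Map the region $\{x\in V,\ |z|\le2^ju\}$ onto $K$ by rescaling $x$ and $z$. These functions are mapped into a fixed Hölder class. Since $f,g\le C|z|^\beta$, the new intensities are at most $Cn|V|(2^ju)^{1+\beta}$. Lemma 1 and the relation $(|V|u)^\theta\asymp|V|$ give

$$\|T_{V,j}\|_r\le C(r)\,|V|(nu^\beta)^\theta\,2^{j(1+\beta)\theta}.$$

Fix $\kappa$ with $(1+\beta)\theta<\kappa<p$, and put $m_V=\max(1,\sup_V|\hat b_n-b^*|/u)$. The contribution of $V$ to $Z(G_{\hat b_n})-Z(G^*)$ is at most $(2m_V)^\kappa\sum_j2^{-j\kappa}T_{V,j}$. Write $\langle\cdot\rangle$ for expectation combined with averaging over $V$. By (10) and Hölder's inequality, for each $\kappa'\in(\kappa,p]$,

$$c_0+t^{-p}\mathbf ED(\hat b_n)\le C(\kappa')\,\eta^{\beta\theta}\langle m_V^{\kappa'}\rangle^{\kappa/\kappa'}.\tag{11}$$

Lemma 3 gives $\mathbf ED(\hat b_n)\ge cu^p(\langle m_V^p\rangle-1)$. Since $\kappa<p$, inequality (11) with $\kappa'=p$ implies $\langle m_V^p\rangle\le C(\eta)$. It then also implies $\mathbf ED(\hat b_n)\le C(\eta)t^p$, which is the upper bound.

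Next take $\kappa'=(\kappa+p)/2$, and fix $\eta$ so small that (11) forces $\langle m_V^{\kappa'}\rangle\ge2$. Then $\langle m_V^{\kappa'}\mathbf I(m_V>1)\rangle\ge1$. Hölder's inequality and the bound on $\langle m_V^p\rangle$ show that $\langle\mathbf I(m_V>1)\rangle\ge c(\eta)$. Lemma 3 now yields $\mathbf E\|\hat b_n-b^*\|_1\ge c(\eta)t$.

(iii) Let $H(n)=\mathbf E\sup_{\mathcal B}J$ in the Poisson model with parameter $n$. Lemma 2, applied to $b^*$, gives

$$H(n)\ge cn^\theta-Cnw^p\ge c'n^\theta\tag{12}$$

for large $n$. We show that an accurate minimizer would make $H$ grow too slowly.

Since $\alpha<1$, the derivative $\partial_y(f-g)$ vanishes on the graph of $b^*$. Hence there are $s,c_4>0$ such that the strip $\{|z|\le3s\}$ lies in $K$ and $\partial_y\log f,\ \partial_y\log g\ge c_4$ on it. Consequently,

$$q(x,y-t)\le e^{-c_4t}q(x,y)\qquad\text{for }|z|\le2s,\ 0\le t\le s.\tag{13}$$

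Put $\tilde b=\hat b_n$ if $\|\hat b_n-b^*\|_\infty\le s$, and $\tilde b=b^*$ otherwise. In the second case $D(\hat b_n)\ge c$ by Lemma 3. By (5) and Lemma 1, this case has probability smaller than any power of $1/n$. Therefore, by (3) and (5),

$$\mathbf E\nu(G_{\tilde b})\ge\mathbf EJ(\tilde b)\ge H(n)-C\sqrt n.\tag{14}$$

Let $t=\varepsilon w^\alpha$ and $n'=\lceil ne^{-c_4t}\rceil$. We build a Poisson sample with parameter $n'$ as follows. Move the points of $\nu$ up by $t$, and keep those that land in $\{|z|\le2s\}$. By (13), their intensity for each sign is at most $n'q$. Add independent noise points to make this intensity exactly $n'q$ on $K$. Then add independent signal points with intensity $n'|f-g|$.

Evaluate the new criterion at $\tilde b+t$, which belongs to $\mathcal B$. The moved points contribute $\nu(G_{\tilde b})-\nu(G_{b^*-t})$, and the added noise contributes mean zero. Thus (14) gives

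$$H(n')\ge\mathbf E\nu(G_{\tilde b})-n'\mathbf ED(\tilde b+t)\ge H(n)-C\sqrt n-Cn\{t^p+\mathbf ED(\hat b_n)\}.$$

Suppose now that $\mathbf ED(\hat b_n)=o(w^{1+\alpha})$. We have $t^p=\varepsilon^pw^{1+\alpha}$. Moreover, $\sqrt n=o(nt^p)$, because $\alpha<(\rho-1)/2$, and $n-n'\ge cnt$. So for all $n\ge n_0(\varepsilon)$,

$$H(n)-H(n')\le Cnt^p\le C\varepsilon^{1/\alpha}n^{\theta-1}(n-n')\le C\varepsilon^{1/\alpha}\{n^\theta-(n')^\theta\}.$$

Iterating this inequality down to $n_0(\varepsilon)$ gives $\limsup_nn^{-\theta}H(n)\le C\varepsilon^{1/\alpha}$. For small $\varepsilon$ this contradicts (12). □
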